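# ON THE HARDNESS OF AN INVESTMENT-CONSUMPTION MODEL WITH TRANSACTION COSTS AND MANY CORRELATED ASSETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational complexity of the infinite-horizon investment-consumption problem with proportional transaction costs. The market has a bank account and $n$ correlated log-normal assets with constant coefficients, and short sales are allowed. For each fixed utility $c^\gamma/\gamma$ with rational $0<\gamma<1$, approximating the value function within any constant factor is proved NP-hard. Under the Exponential Time Hypothesis it requires time $2^{n^{1-o(1)}}$. These instances have a finely tuned discount rate and one asset with an exponentially large purchase cost. For exponential or power utility with risk aversion proportional to $n$, the same bounds hold for the certainty equivalent with a fixed small cost on all assets, bounded coefficients and a bounded condition number. In that setting, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy that can be simulated in polynomial time guarantees a fixed fraction greater than $1/2$ of the optimum.

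**Key words.** portfolio selection, transaction costs, singular control, curse of dimensionality, hardness of approximation

**AMS subject classifications.** 91G10, 93E20, 49L20, 68Q17

## 1. Introduction

This paper asks whether portfolio selection with transaction costs can be solved efficiently when there are many assets. An investor holds cash and $n$ log-normal assets, pays a proportional fee on each trade, must remain solvent, and maximizes the expected discounted utility of consumption. The problem is concave and stationary, and $O(n^2)$ numbers describe it. Without fees, Merton's solution [20] reduces it to one linear system.

The model with fees goes back to Magill and Constantinides [18]. It was solved for $n=1$ by Davis and Norman [10] and Shreve and Soner [25]. Akian, Menaldi and Sulem [1] treated $n$ independent assets. They characterized the value function by a variational inequality and computed it for $n\le 2$ with a multigrid algorithm. Their algorithm aims at a cost proportional to the number of grid points, which is exponential in $n$. Further numerical methods are due to Muthuraman and Kumar [22] and to Cai, Judd and Xu [7]. Brown and Smith [5] give heuristics with dual bounds. Liu [17] showed that the problem splits into one-asset problems for independent assets and exponential utility without a solvency constraint. For correlated assets, small-cost expansions are proved in [24] and regularity results in [8, 16].

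The rapid growth of the computing cost with $n$ is usually called the curse of dimensionality. To our knowledge, it has not been shown to be a property of this problem rather than of the methods applied to it. Known lower bounds concern Markov decision processes [23], control problems whose data are arbitrary functions given by an oracle [9], general stochastic linear programs [12, 14], and portfolios with nonconvex constraints [2]. They do not apply to a concave problem driven by Brownian motion with constant coefficients.

Our purpose is to prove such lower bounds for the model of [1] with correlated assets. They apply to every algorithm and to approximation within any constant factor. The first result covers each fixed power utility of [1] with a rational exponent, but uses data with $O(n)$ digits. The second uses bounded market data and a risk aversion proportional to $n$. It also shows that following a good policy is hard, even for an investor who never computes the value function.

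The starting point is the supersolution in [1, Lemma 3.4]. It is a minimum over the $2^n$ ways of valuing each asset at its bid or its ask price. We construct a market in which a profitable position can be hedged by a basket of short positions, whose own risk lies mainly in a subspace $E$. If $E$ contains a vertex of the cube $[-1,1]^m$, two opposite valuations show that the hedge cannot be maintained safely. If $E$ meets the cube only in short vectors, a suitable no-transaction region turns the position into an almost riskless annuity. Distinguishing these two cases is NP-hard.

The problem is formulated in §2 and the results are stated in §3. In §4 a Boolean formula is encoded by a quadratic form. The associated market is studied in §5. The two theorems are proved in §6 and §7.

## 2. Formulation of the problem

Let $W$ be an $n$-dimensional Wiener process on a filtered probability space satisfying the usual conditions. The holdings $s_0$ in the bank and $s_1,\dots,s_n$ in the risky assets satisfy $s(0^-)=x$ and

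$$
\begin{aligned}
ds_0&=(rs_0-c)\,dt+\sum_{i=1}^n\big((1-\mu_i)\,d\mathcal M_i-(1+\lambda_i)\,d\mathcal L_i\big),\\
ds_i&=s_i\big(\alpha_i\,dt+(\Sigma^{1/2}dW)_i\big)+d\mathcal L_i-d\mathcal M_i .
\end{aligned}\tag{1}
$$

A policy $\mathcal P$ consists of a progressively measurable, locally integrable consumption rate $c\ge0$ and of cumulative purchases and sales $\mathcal L_i,\mathcal M_i$. These are adapted, right-continuous, nondecreasing and null at $0^-$. The net wealth is

$$
\mathcal W(x)=x_0+\sum_{i=1}^n\min\big((1-\mu_i)x_i,(1+\lambda_i)x_i\big).
$$

A policy is admissible if $\mathcal W(s(t))\ge0$ for all $t$. For a utility $u$ and a discount rate $\delta>0$, set

$$
J_x(\mathcal P)=E\int_0^\infty e^{-\delta t}u(c(t))\,dt,\qquad V(x)=\sup_{\mathcal P\text{ admissible}}J_x(\mathcal P).
$$

The *certainty equivalent* $C(\mathcal P)$ is the constant consumption rate with the same utility, so that $u(C(\mathcal P))=\delta J_x(\mathcal P)$. Its supremum over admissible policies is $C^*$.

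All our markets satisfy

$$\Sigma\text{ is positive definite},\qquad \alpha_i>r>0,\tag{H.1}$$

$$0\le\mu_i<1,\qquad\lambda_i\ge0,\qquad\lambda_i+\mu_i>0.\tag{H.2}$$

An instance is the list of rational numbers $r,\delta,\alpha,\Sigma,\lambda,\mu,x$, written in binary. The number of clauses of a 3SAT formula $F$ is denoted by $|F|$.

**Definition 2.1.** A task is *exponentially hard* if there is a deterministic polynomial-time map from formulas $F$ to instances with $n\le|F|^{1+o(1)}$ assets, such that any correct answer for the instance decides in polynomial time whether $F$ is satisfiable.

**Remark 2.2.** Such a task is NP-hard. Under the Exponential Time Hypothesis, 3SAT cannot be decided in time $2^{o(|F|)}$ [15]. In that case, for no $\eta>0$ can the task be performed in time $2^{n^{1-\eta}}$ times a polynomial in the input length.

## 3. The lower bounds

The first theorem concerns a fixed power utility.

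**Theorem 3.1.** *Let $u(c)=c^\gamma/\gamma$ with $\gamma\in(0,1)$ rational, and let $K>1$. It is exponentially hard to compute a number between $V(x)/K$ and $KV(x)$ for instances satisfying* (H.1), (H.2) *and $0<V(x)<\infty$.*

In these instances all assets but one have the same small cost. The remaining asset has a purchase cost exponential in $n$, and its drift and $\delta$ have $O(n)$ digits. The frictionless finiteness condition (A.1) of [1] is not imposed: we prove directly that $V(x)$ is finite.

The second theorem has bounded market data. To describe what a policy does, we use

$$\bar c(\mathcal P)=E\int_0^\infty e^{-t}\min(c(t),1)\,dt .$$

**Theorem 3.2.** *Let $1/\varepsilon\ge20$ be an integer. There is $k_0>0$ such that, for each rational $k\in(0,k_0]$, there are positive constants $\rho,\sigma_-,\sigma_+$ and a class of markets with*

$$r=\delta=\varepsilon,\qquad\lambda_i=\mu_i=k,\qquad r<\alpha_i\le r+2k,\qquad\sigma_-I\le\Sigma\le\sigma_+I,$$

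*for which the following holds. Let the endowment be one unit of cash, and let either $u(c)=-e^{-\rho nc}$ or $u(c)=c^\gamma/\gamma$ with $\gamma=-\rho n$.*

(i) *It is exponentially hard to distinguish $C^*\le(1+\varepsilon)\varepsilon$ from $C^*\ge1-12\varepsilon$.*

(ii) *Let $\theta_1,\theta_2\in(0,1]$ satisfy $\theta_1+\theta_2\ge1+19\varepsilon$. Assign to each market of the class any admissible policy with*

$$C(\mathcal P)\ge\max(\theta_1r,\ \theta_2C^*).$$

*Then it is exponentially hard to estimate $\bar c(\mathcal P)$ within $\varepsilon/3$.*

The bank account alone gives the certainty equivalent $r=\varepsilon$. Thus it is hard to tell whether the risky assets are almost worthless or multiply the certainty equivalent by about $1/\varepsilon$. By scaling, the exponential case is that of the fixed utility $-e^{-c}$ with initial cash $\rho n$.

**Remark 3.3.** If a policy can be simulated on a bounded time interval to any fixed accuracy, a bounded number of runs estimates $\bar c(\mathcal P)$. So the policies in (ii) cannot be simulated in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Since $C^*\ge r$, taking $\theta_1=\theta_2$ and $\varepsilon$ small excludes any guaranteed fraction of $C^*$ above $1/2$. Taking $\theta_1=1$ excludes any positive guaranteed fraction for policies that never do worse than the bank account.

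**Remark 3.4.** These are worst-case results, and the proofs use correlation and short sales. We prove no lower bound for independent assets, for long-only portfolios, or for a fixed power utility together with bounded data.

## 4. From a formula to a quadratic form

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

**Proposition 4.1.** *For every $\eta\in(0,1)$ there are an integer $M$ and a polynomial-time map from formulas $F$ to rational positive semidefinite matrices $H$ of order $m\le|F|^{1+o(1)}$ such that:*

(a) *$\sum_j|H_{ij}|\le M$ for all $i$, and $\ker H$ is orthogonal to $(1,\dots,1)$;*

(b) *if $F$ is satisfiable, $\ker H$ contains a vector $\chi\in\{-1,1\}^m$;*

(c) *if $F$ is unsatisfiable, $|d|^2\le\eta m+d\cdot Hd$ for all $d\in[-1,1]^m$.*

Constant-factor hardness of norm maximization over polytopes is due to Brieden [3]. The encoding of labels by linear equations follows Guruswami, Raghavendra, Saket and Wu [13] and Briët, Regev and Saket [4]. We give a proof because we need the robust form (c) and an almost linear size. An average over radii replaces the smoothness property used in [4, 13].

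A *constraint graph* is a loopless multigraph with a finite set of labels and, for each edge, a set of allowed pairs of labels. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices. We use the following theorem of Moshkovitz and Raz [21]; see also [19, Theorem 10].

*For every $\zeta>0$ there is a polynomial-time map from formulas $F$ to constraint graphs with at most $|F|^{1+o(1)}$ edges and a number $Q$ of labels depending only on $\zeta$. The value is $1$ if $F$ is satisfiable and at most $\zeta$ otherwise.*

We may assume that the graph is regular, with a degree depending only on $\zeta$. Here is the standard argument. On the half-edges at each vertex, place a regular expander of bounded degree whose nontrivial normalized eigenvalues have modulus at most $\zeta/(2\sqrt Q)$. Such graphs can be built in polynomial time in every size; see, e.g., [11]. The half-edges are the new vertices. For each old edge, impose its constraint between every expander neighbor of its first half and every expander neighbor of its second half.

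The new graph is regular, and the value $1$ is preserved. Given a new labeling, compare the distribution of labels on the expander neighbors of a half-edge with their distribution on all half-edges at the same old vertex. By the eigenvalue bound and the Cauchy–Schwarz inequality, the mean $\ell^1$ distance is at most $\zeta/2$. Labeling the old vertices independently from the latter distributions shows that the value increases by at most $\zeta$. It remains to start from $\zeta/2$.

*Proof of Proposition 4.1.* Let $\tau=1/\lceil7/\eta\rceil$, and take a regular constraint graph as above with $\zeta=\tau^5$. Implied constants depend only on $\eta$.

For a vertex $v$ and an integer $0\le\ell\le\tau^{-2}$, let $\Omega_{v,\ell}$ be the set of labelings of the ball of radius $\ell$ about $v$ that satisfy all edges inside the ball. Identify $\Omega_{v,\ell}$ with a subset of $\{1,\dots,\kappa\}$, where $\kappa=O(1)$. A vector $d\in\mathbb R^m$ consists of one *block* $d_{v,\ell}:\{-1,1\}^\kappa\to\mathbb R$ for each pair $(v,\ell)$. For $\omega\in\Omega_{v,\ell}$, let $\hat d_{v,\ell}(\omega)$ be the mean of $d_{v,\ell}(y)y_\omega$ over $y$. Consider the equations

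$$d_{v,\ell}(y)=\sum_{\omega\in\Omega_{v,\ell}}\hat d_{v,\ell}(\omega)\,y_\omega,\qquad y\in\{-1,1\}^\kappa,\tag{2}$$

$$\hat d_{v',\ell}(\omega')=\sum_{\omega\in\Omega_{v,\ell+1}\text{ extending }\omega'}\hat d_{v,\ell+1}(\omega),\qquad\omega'\in\Omega_{v',\ell}.\tag{3}$$

In (3), $\ell<\tau^{-2}$ and $v'$ is equal or adjacent to $v$. Write (2) and (3) as $Bd=0$. Each row and column of $B$ has $O(1)$ nonzero entries, all of size $O(1)$. We take for $H$ a large constant integer multiple of $B^TB$.

The row sums of $H$ are bounded, and (2) forces each block to have mean zero. This gives (a). For (b), set $\chi_{v,\ell}(y)=y_\omega$, where $\omega$ is the restriction of a labeling satisfying all edges.

To prove (c), let $|d|_\infty\le1$ and put $\Delta=|Bd|/\sqrt m$. Let $e_{v,\ell}$ be the sum of the absolute residuals of the equations involving the block $(v,\ell)$. The mean of $e_{v,\ell}$ over the blocks is $O(\Delta)$. Put

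$$a_{v,\ell}=\sum_\omega|\hat d_{v,\ell}(\omega)|,\qquad b_{v,\ell}=\max_\omega|\hat d_{v,\ell}(\omega)|\le1,$$

both being zero if $\Omega_{v,\ell}$ is empty. Taking for $y$ in (2) the signs of the coefficients gives $a_{v,\ell}\le1+e_{v,\ell}$. Multiplying (2) by $d_{v,\ell}(y)$ and averaging gives

$$\operatorname{mean}_y d_{v,\ell}(y)^2\le a_{v,\ell}b_{v,\ell}+e_{v,\ell}\le b_{v,\ell}+2e_{v,\ell}.\tag{4}$$

By (3), the number $D_{v,v',\ell}=a_{v,\ell+1}-a_{v',\ell}+e_{v,\ell+1}$ is nonnegative. If $\omega$ extends $\omega'$, summing absolute values in (3) over all labelings other than $\omega'$ yields

$$|\hat d_{v',\ell}(\omega')|\ge|\hat d_{v,\ell+1}(\omega)|-D_{v,v',\ell}.\tag{5}$$

Choose $\ell<\tau^{-2}$ and an oriented edge $(v,v')$ uniformly at random. Both endpoints are uniformly distributed, so the means of the numbers $a$ telescope in $\ell$. Hence $D_{v,v,\ell}$ and $D_{v,v',\ell}$ have mean at most $\tau^2+O(\Delta)$. Each exceeds $\tau$ with probability at most $\tau+O(\Delta)$.

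Define the *list* of a block as the set of $\omega$ with $|\hat d_{v,\ell}(\omega)|\ge\tau$. By Bessel's inequality it has at most $\tau^{-2}$ members. Let $\pi$ be the probability that $b_{v,\ell+1}\ge2\tau$. By (5), with probability at least $\pi-2\tau-O(\Delta)$, the lists of $(v,\ell)$ and $(v',\ell)$ contain restrictions of one $\omega\in\Omega_{v,\ell+1}$. This $\omega$ satisfies the chosen edge.

Given $\ell$, let each vertex independently draw a uniform member of its list and take the label that this member gives it. A vertex with an empty list takes any label. The expected fraction of satisfied edges is at least $\tau^4(\pi-2\tau-O(\Delta))$. If $F$ is unsatisfiable, it follows that $\pi\le3\tau+O(\Delta)$.

The blocks with $\ell=0$ form a fraction at most $\tau^2$ of all blocks. So (4) gives

$$|d|^2/m\le\tau^2+2\tau+\pi+O(\Delta)\le6\tau+O(\Delta)\le7\tau+O(\Delta^2).$$

This is (c) when the multiple defining $H$ is large enough. □

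## 5. The associated market

Fix an integer $1/\varepsilon\ge20$, and apply Proposition 4.1 with $\eta=\varepsilon^8/4$. Put $M_1=8M+6$ and $k_0=\eta/M_1$, and let $k\in(0,k_0]$ be rational. Define

$$a=\frac{k(1-\varepsilon)}{1+k},\qquad\sigma^2=\varepsilon k,\qquad N=\frac{8m}{\varepsilon^2\sigma^2}\ge\varepsilon^{-4}.$$

The market has $n=2m$ risky assets, with $r=\varepsilon$ and $\lambda_i=\mu_i=k$. Set

$$\alpha_i=r+a,\quad b_i=1/\varepsilon\quad(i\le m),\qquad\alpha_i=r+2a,\quad b_i=1\quad(i>m).$$

Regard $\ker H$ as a subspace of $\mathbb R^n$ supported on the first $m$ coordinates, and let $\Pi$ be the orthogonal projection onto it. The covariance matrix is

$$\Sigma=\sigma^2\Big(\Pi+k^2\eta I+\frac{k^2\varepsilon^2}{m}\,bb^T\Big).\tag{6}$$

It is rational, is computable in polynomial time, and satisfies $\sigma^2k^2\eta I\le\Sigma\le2\sigma^2I$.

### 5.1. Two valuations of a position

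If $F$ is satisfiable, let $\chi$ be the vector of Proposition 4.1(b). Otherwise let $\chi=0$. For a position $s$, write $\chi\cdot s=\sum_{i\le m}\chi_is_i$ and set

$$X=s_0+(1+k)\sum_{i=1}^ns_i,\qquad Y=s_0+\sum_{i=1}^ms_i+(1-k)\sum_{i>m}s_i-k|\chi\cdot s|.$$

Thus $X$ values every asset at its ask price, and $Y$ is the smaller of two valuations at prices within the bid-ask spread. In particular $X,Y\ge\mathcal W(s)$. Below, $dU\le dU'$ means that $U'-U$ is nondecreasing, including at time $0$.

**Proposition 5.1.** *Under every policy there is a continuous local martingale $U$, a stochastic integral with respect to $W$, such that*

$$dX\le\big(X-(1-\varepsilon)Y-c\big)\,dt+dU.\tag{7}$$

*If $F$ is satisfiable, there is also a locally bounded predictable process $\xi$ such that*

$$dY\le\big(rY-c+\sqrt N\,|\xi|\big)\,dt+\xi\cdot dW.\tag{8}$$

*Proof.* A trade cannot increase a valuation at prices in $[1-k,1+k]$. By (1), the drift of $X$ is

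$$rX-c+(1-\varepsilon)k\Big(\sum_{i=1}^ms_i+2\sum_{i>m}s_i\Big)\le\varepsilon X-c+(1-\varepsilon)(X-Y).$$

This proves (7).

Suppose that $F$ is satisfiable. Let $\iota$ be the sign of $\chi\cdot s(t^-)$, with $\iota=-1$ at zero. Put $q_i=1-k\iota\chi_i$ for $i\le m$ and $q_i=1-k$ for $i>m$. Let $e_i=q_is_i(t^-)$ and $\xi=\Sigma^{1/2}e$. The Meyer–Tanaka formula gives $dY\le ds_0+\sum_iq_i\,ds_i$, so

$$dY\le\Big(rY-c+\sum_i(\alpha_i-r)e_i\Big)dt+\xi\cdot dW.$$

We have

$$\iota\,\chi\cdot e+k\sum_{i\le m}e_i=(1-k^2)\,|\chi\cdot s(t^-)|\ge0.$$

Since $a\le k$, it follows that

$$\sum_i(\alpha_i-r)e_i=2a\,b\cdot e-a\Big(\frac2\varepsilon-1\Big)\sum_{i\le m}e_i\le\frac2\varepsilon\big(k\varepsilon|b\cdot e|+|\chi\cdot e|\big).$$

As $\Pi\chi=\chi$ and $|\chi|^2=m$, equation (6) gives

$$|\xi|^2\ge\frac{\sigma^2}{m}\big((\chi\cdot e)^2+k^2\varepsilon^2(b\cdot e)^2\big).$$

The Cauchy–Schwarz inequality now yields (8). □

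### 5.2. An annuity in the unsatisfiable case

Throughout this subsection $F$ is unsatisfiable. We first construct the function that defines the no-transaction region.

**Lemma 5.2.** *There is a convex function $g$ on $\mathbb R^m$, with minimum $0$ and a $1$-Lipschitz gradient, such that whenever $p=Dg(z)$ satisfies $|p|_\infty\le2$,*

$$|z|_\infty\le M_1,\qquad|\Pi(z+p)|^2\le128\,\eta m.\tag{9}$$

*Proof.* Define

$$\phi(p)=\max_{|y|_\infty\le2}\big\{(4Hy-2y)\cdot p-2y\cdot Hy+|y|^2\big\},$$

$$g(z)=\phi(0)+\max_{p\in\mathbb R^m}\big\{z\cdot p-\tfrac12|p|^2-\phi(p)\big\}.$$

Up to a constant, $g$ is the conjugate of a finite, $1$-strongly convex function. Hence $Dg$ is $1$-Lipschitz, and $p=Dg(z)$ if and only if $z-p\in\partial\phi(p)$. The minimum of $g$ is $0$, attained on $\partial\phi(0)$.

The expression maximized in $\phi(p)$ equals

$$2p\cdot Hp-|p|^2+|p-y|^2-2(p-y)\cdot H(p-y).$$

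Let $|p|_\infty\le2$, let $y$ be a maximizer, and put $d=(p-y)/4\in[-1,1]^m$. Comparison with $y=p$ gives $d\cdot Hd\le|d|^2/2$. Proposition 4.1(c) then gives $|d|^2\le2\eta m$, that is, $|p-y|^2\le32\eta m$.

Every element of $\partial\phi(p)$ has the form $4H\bar y-2\bar y$, where $\bar y$ is a convex combination of maximizers. Therefore

$$z=p+4H\bar y-2\bar y,\qquad\Pi(z+p)=2\,\Pi(p-\bar y).$$

Both bounds in (9) follow. □

**Proposition 5.3.** *Starting from one unit of cash, there are a policy and a stopping time $\tau$ such that*

$$c(t)=1-11\varepsilon\ \ (t<\tau),\qquad\mathcal W(s(t))\ge2\varepsilon\ \ (t\le\tau),\qquad P(\tau<\infty)\le e^{-N/\varepsilon^4}.$$

We call this policy the *annuity*, its consumption the *coupon*, and $\tau$ its *failure time*.

*Proof.* Let $h=(1-5\varepsilon)/(2km)$. Set $\bar x_i=-\varepsilon h$ for $i\le m$ and $\bar x_i=h$ for $i>m$. Then $\Pi\bar x=0$ and $b\cdot\bar x=0$. Write the risky holdings as $s_i=\bar x_i(1+kz_i)$, and define

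$$G(z)=\varepsilon h\,g(z_1,\dots,z_m)+\frac h2\sum_{i>m}z_i^2,\qquad p_i=\frac{\partial_iG(z)}{|\bar x_i|},\qquad\Phi=\sum_{i=0}^ns_i-k^2G(z).$$

*The policy.* At time $0$, trade to a point where $G=0$. Do not trade while $|p|_\infty<2$. When $|p|_\infty=2$, move from $z$ to the minimizer of least norm of

$$z'\mapsto G(z')+\sum_i|\bar x_i|\,|z_i'-z_i|.$$

The fee is $k^2\sum_i|\bar x_i||z_i'-z_i|$, so this trade does not decrease $\Phi$. After it, $|p|_\infty\le1$.

Thus $|p|_\infty\le2$ and $k|z|_\infty\le\eta$ at all times. The map $z\mapsto p$ is $1$-Lipschitz, so $z$ moves by at least $1$ between two trades. Continuity of the prices implies that there are finitely many trades in each bounded time interval.

*Solvency.* At all times,

$$k\sum_{i\ge1}|s_i|\le\tfrac12(1-5\varepsilon)(1+\varepsilon)^2\le\tfrac12(1-3\varepsilon).\tag{10}$$

Hence $\Phi(0)\ge\frac12(1+3\varepsilon)$ and $\mathcal W(s)\ge\Phi-\frac12(1-3\varepsilon)$. Consume at rate $1-11\varepsilon$ until the first time $\tau$ at which $\Phi\le\Phi(0)-\varepsilon$. Since $\Phi$ has no downward jumps after time $0$, we have $\mathcal W(s)\ge2\varepsilon$ on $[0,\tau]$.

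*Drift.* The function $G$ satisfies $G(z+d)\le G(z)+DG(z)\cdot d+\frac12\sum_i|\bar x_i|d_i^2$. Sum this inequality along partitions of the intervals between trades, and let the mesh tend to zero. With $e_i=s_i(1-kp_i\operatorname{sign}\bar x_i)$, we obtain

$$d\Phi\ge\Big[r\Big(s_0+\sum_ie_i\Big)+\sum_i(\alpha_i-r)e_i-\frac12\sum_i|\bar x_i|(1+kz_i)^2\Sigma_{ii}-c\Big]dt+e\cdot\Sigma^{1/2}dW.\tag{11}$$

Explicitly,

$$e_i=\bar x_i\big(1+k(z_i+p_i)+k^2z_ip_i\big)\quad(i\le m),\qquad e_i=\bar x_i(1-k^2z_i^2)\quad(i>m).\tag{12}$$

In particular $|e_i/\bar x_i-1|\le2\eta$. Before $\tau$, (10) gives $s_0+\sum_ie_i\ge\mathcal W(s)-k\sum_{i\ge1}|s_i|\ge-1$. So the first term in the bracket of (11) is at least $-\varepsilon$. The second is at least $2ahm(1-\varepsilon)\ge1-8\varepsilon$. The third is at least $-\varepsilon$, by (10) and $\Sigma_{ii}\le2\varepsilon k$. The whole bracket is therefore at least $\varepsilon$.

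*Variance.* By (9), (12) and $\Pi\bar x=0$,

$$|\Pi e|\le\varepsilon hk\big(\sqrt{128\eta m}+2\eta\sqrt m\big)\le hk\sqrt{\eta m}.$$

Also $|e|^2\le2h^2m$ and $|b\cdot e|=|b\cdot(e-\bar x)|\le4\eta hm$. Hence (6) gives

$$e\cdot\Sigma e\le4\sigma^2\eta h^2k^2m\le\frac{\sigma^2\eta}{m}=\frac{2\varepsilon^6}{N}.$$

Let $U=\int e\cdot\Sigma^{1/2}dW$ and $\beta=N/\varepsilon^5$. The process $\exp(-\beta(U(t)+\varepsilon t))$ is a positive supermartingale starting at $1$. On $\{\tau<\infty\}$ we have $U(\tau)+\varepsilon\tau\le-\varepsilon$. Thus $P(\tau<\infty)\le e^{-\beta\varepsilon}=e^{-N/\varepsilon^4}$. □

## 6. A fixed power utility

We prove Theorem 3.1. The investor will own an asset that is very costly to buy back, and will finance consumption by borrowing against it. The amount that can be borrowed safely depends on whether the annuity exists.

Choose a rational $\theta\in(0,1/3)$ so small that, with $L=\lceil80\log(1/\theta)\rceil$,

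$$e^{-8}L^{-2}>K^2(2\theta)^\gamma.\tag{13}$$

Take the market of §5 with $\varepsilon=1/(20L^2)$ and $k=k_0$. Put

$$\nu=\lceil4N\rceil+1,\qquad A=2\nu\theta^{-\nu},\qquad\delta_0=\theta/A,\qquad\Lambda=1/\delta_0\ge2A.$$

Since $\log\Lambda\le(2\nu+1)\log(1/\theta)\le9NL/80$, we have

$$2e^{-NL/8}\le\delta_0\le\frac1{2N}.\tag{14}$$

Add one asset, indexed by $*$, with $\mu_*=0$ and $1+\lambda_*=\Lambda$. Its price satisfies $S(0)=1$ and $dS=S(\alpha_*dt+N^{-1/2}dW_*)$, where $W_*$ is independent of $W$. Set

$$\alpha_*=1-\delta_0+\frac{1-\gamma}N,\qquad\delta=\delta_0+\gamma\alpha_*-\frac{\gamma(1-\gamma)}{2N}.$$

The endowment $x$ is one unit of this asset and nothing else. The instance has $2m+1$ risky assets, satisfies (H.1) and (H.2), and is computable in polynomial time. Clearly $V(x)>0$.

The process $e^{(\delta_0-\delta)t}S(t)^\gamma$ is an exponential martingale. It defines a probability $\tilde P$ on each finite horizon, and

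$$\gamma J_x(\mathcal P)=\int_0^\infty e^{-\delta_0t}\,\tilde E\big[(c(t)/S(t))^\gamma\big]\,dt.\tag{15}$$

### 6.1. The upper bound

**Proposition 6.1.** *We always have $\gamma\delta_0V(x)\le2^\gamma$. If $F$ is satisfiable, then $\gamma\delta_0V(x)\le(2\theta)^\gamma$.*

*Proof.* Fix an admissible policy. Let $Z=e^{-\delta t}S^{\gamma-1}$, so that $dZ=-Z(dt+(1-\gamma)N^{-1/2}dW_*)$. Jensen's inequality in (15) gives

$$\gamma\delta_0J_x(\mathcal P)\le\Big(\delta_0E\int_0^\infty Zc\,dt\Big)^\gamma.\tag{16}$$

Define $X$ and $Y$ from $s_0,\dots,s_{2m}$ as before. Inequalities (7) and (8) hold with $d\mathcal M_*-\Lambda\,d\mathcal L_*$ added on the right. Let $w=s_*+S$. Apart from trades, $Zw$ has drift $-\delta_0Zw$. Admissibility and $S>0$ imply

$$\min(X,Y)+\min(w,\Lambda w)>0.\tag{17}$$

The process $X+\Lambda w$ is nonnegative, and trades do not increase it. By (7) and (17), the drift of $Z(X+\Lambda w)$ is at most

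$$Z\big(-(1-\varepsilon)Y-w-c\big)\le-Zc.$$

Hence $E\int_0^\infty Zc\,dt\le2\Lambda$. With (16), this proves the first bound.

Now let $F$ be satisfiable. Define

$$\Psi=X+Aw-\Gamma,\qquad\Gamma=\begin{cases}\theta^{-\nu}(-Y)^\nu w^{1-\nu}&\text{if }Y<0,\\0&\text{if }Y\ge0.\end{cases}$$

On the convex set (17), $Y\le0$ implies $w>-Y$. So $\Psi$ is of class $\mathcal C^2$ there, with

$$\Psi_X=1,\qquad0\le\Psi_Y\le A/2,\qquad A\le\Psi_w\le3A/2.$$

If $w\ge0$, then $X\ge-w$ and $\Gamma\le Aw/2$. If $w<0$, then $\Gamma=0$ and $X\ge\Lambda|w|$. In both cases $\Psi\ge0$.

A sale of the added asset changes $\Psi$ at the rate $1+\Psi_Y-\Psi_w\le0$. A purchase changes it at the rate $\Psi_w-\Lambda(1+\Psi_Y)\le0$. The nonincreasing terms omitted in (7) and (8) cannot increase $\Psi$ either. By convexity of the set (17), these statements also hold for jumps.

We next bound the drift of $Z\Gamma$ on $\{Y<0\}$. Put $v=|\xi|/|Y|$. By (8), the relative drift of $(-Y)^\nu$ is at least

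$$-\nu\sqrt N\,v+\tfrac12\nu(\nu-1)v^2\ge-N.$$

The relative drift of $Zw^{1-\nu}$ is

$$-1-(\nu-1)(1-\delta_0)+\frac{\nu(\nu-1)}{2N}\ge\nu.$$

The two factors have zero covariation, so $Z\Gamma$ has drift at least $(\nu-N)Z\Gamma\ge Z\Gamma$. The drift of $Z\Psi+\int Zc\,dt$ is therefore at most

$$Z\big(-(1-\varepsilon)Y-\theta w-\Gamma\big).$$

This is nonpositive. If $w\le0$, use $Y\ge\Lambda|w|$. If $w>0$ and $Y\ge-\theta w$, it is immediate. If $w>0$ and $Y<-\theta w$, use $\Gamma\ge w\ge-Y$.

Thus $Z\Psi+\int Zc\,dt$ is a nonnegative local supermartingale, with value $2A$ at $0^-$. Hence $E\int_0^\infty Zc\,dt\le2A$, and (16) gives the second bound. □

### 6.2. The lower bound

**Proposition 6.2.** *If $F$ is unsatisfiable, then $\gamma\delta_0V(x)\ge e^{-8}L^{-2}$.*

*Proof.* Under $\tilde P$, $W$ is still a Wiener process, and

$$S(t)=\exp\big(\beta t+N^{-1/2}\tilde W(t)\big),\qquad\beta=1-\delta_0+\frac1{2N}\in[1,1+\varepsilon],$$

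where $\tilde W$ is a Wiener process independent of $W$. The policy runs in cycles and keeps the initial share of the added asset. We describe the first cycle. Each later cycle repeats it with all amounts multiplied by the price $S$ at its start.

*The plan.* At the dates $t_j=j\varepsilon$, start new copies of the annuity so that the total amount invested after $t_j$ is

$$I_j=e^{-L}\big(1+\varepsilon(1+1/L)\big)^j.$$

They are paid for from a separate cash balance, initially zero, which also receives the coupons. Call the negative part of this balance the debt. Let $T=t_{j_*}$ be the first date with $I_j\ge e^{\beta t_j}$; no purchase is made after it. Since $\log I_j\ge-L+(1+1/L-\varepsilon)t_j$, we have $T\le2L^2+1$. Moreover $I_j\le2e^{\beta t_j}$ for $j\le j_*$.

As long as no annuity has failed, the debt just after $t_j$ is at most

$$D_j=e^{-L}+(I_j-e^{-L})/L\le I_j.$$

Indeed, if this holds at $t_j$, the balance then increases at a rate of at least $(1-12\varepsilon)I_j$. The debt after the next purchase is at most $D_j+\varepsilon I_j(1/L+12\varepsilon)$, and this is at most $D_{j+1}$ because $12\varepsilon\le L^{-2}$.

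Two facts follow. If purchases stop after $t_j$, the debt vanishes within time $2D_j/I_j\le2$. At any time $t$, the debt is at most $e^{\beta t}(e^{-L}+2/L)\le e^{\beta t-2}$.

Let $\tau_0$ be the first time at which $S(t)=e^{\beta t-1}$, and cancel all purchases from $\tau_0$ on. In every case the debt is zero by time $T+2$. On $[T+2,T+3]$, consume the coupons. At $T'=T+3$, liquidate the annuities, set aside the remaining cash, and start the next cycle.

Call *default* the first time at which an annuity fails or $S$ falls to the level of the debt. At default, liquidate everything and stop consuming. Net wealth is superadditive, and the annuities have nonnegative net wealth up to that time. So the policy is admissible.

*Probability of default.* At most $\varepsilon^{-2}$ annuities are started in a cycle. By Proposition 5.3, the probability that one fails is at most $\varepsilon^{-2}e^{-N/\varepsilon^4}\le e^{-NL/8}$.

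The price can reach the debt only after $\tau_0$. Let $t_j$ be the last purchase date. Conditionally on the past at $\tau_0$, the probability that $\log S$ falls by $y$ within time $t$ is at most $e^{-Ny^2/(2t)}$. There are two cases.

- If $I_j\le Le^{-L}$, then $D_j\le2e^{-L}$, and $\log S$ must fall by $L-2$ within time $2$.
- If $I_j>Le^{-L}$, then $D_j\le2I_j/L$, and $\log S$ must fall by $1$ within time $4/L$.

In both cases the probability is at most $e^{-NL/8}$. By (14), default has $\tilde P$-probability at most $\delta_0$ in each cycle.

*Utility.* With $\tilde P$-probability at least $1/2$, no annuity fails and $N^{-1/2}|\tilde W|<1$ throughout $[0,T']$. On this event the whole plan is carried out, and on $[T+2,T+3]$,

$$c/S\ge\tfrac12e^{\beta T}e^{-\beta(T+3)-1}\ge e^{-5}.$$

By (15) and the independence of increments,

$$\gamma V(x)\ge\frac{e^{-5}}2\sum_{i\ge0}(1-\delta_0)^ie^{-\delta_0T'(i+1)}\ge\frac{e^{-5-\delta_0T'}}{2\delta_0(T'+1)}\ge\frac{e^{-8}}{\delta_0L^2}.$$

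The last step uses $T'+1\le3L^2$ and $\delta_0T'\le1$. □

By (13), the bounds on $\gamma\delta_0V(x)$ in the satisfiable and unsatisfiable cases are constants whose ratio exceeds $K^2$. An approximation of $V(x)$ within a factor $K$ therefore decides $F$. This proves Theorem 3.1. □

## 7. Bounded data and the hardness of policies

We prove Theorem 3.2 for the markets of §5, with $\delta=r=\varepsilon$. Let $\rho=4/(\varepsilon^6k)$ and $R=\rho n=N/\varepsilon^3$. Put $f(c)=c$ for the exponential utility and $f(c)=\log c$ for the power utility. Then

$$e^{-Rf(C(\mathcal P))}=E\int_0^\infty re^{-rt}e^{-Rf(c(t))}\,dt.\tag{18}$$

In both cases $f$ is increasing and concave, with $f'\ge1$ on $(0,1]$.

Since $X,Y\ge0$ and $X(0^-)=1$, inequality (7) gives, for every admissible policy,

$$E\int_0^\infty e^{-t}\big(c(t)+(1-\varepsilon)Y(t)\big)\,dt\le1.\tag{19}$$

By Jensen's inequality and $e^{-rt}\ge e^{-t}$, the right side of (18) is at least $re^{-Rf(1)}$. Thus $C^*$ is finite.

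### 7.1. The satisfiable case

**Lemma 7.1.** *Let $F$ be satisfiable and the policy admissible. Let $t\ge0$, $y>0$ and $\mathcal A=\{Y(t)\le y\}$. Then*

$$E\Big[1_{\mathcal A}\int_t^\infty re^{-r(t'-t)}e^{-Rf(c(t'))}\,dt'\Big]\ge P(\mathcal A)\,e^{-R(f(ry)+\varepsilon^2)}.$$

*Proof.* We may assume $P(\mathcal A)>0$. Let $\psi=-\sqrt N\,\xi/|\xi|$, with $\psi=0$ where $\xi=0$. Let $D$ be the stochastic exponential of $\int_t^\cdot\psi\cdot dW$. By Girsanov's theorem, the density $D$ removes the term $\sqrt N|\xi|$ from (8) on every finite horizon.

Write $\langle\cdot\rangle$ for the mean under the probability

$$P(\mathcal A)^{-1}1_{\mathcal A}\,D(t')\,re^{-r(t'-t)}\,dt'\,dP,\qquad t'\ge t.$$

Since $Y\ge0$, (8) gives $\langle c\rangle\le ry$. Since $|\psi|^2\le N$, we have $\langle\log D\rangle\le N/(2r)\le R\varepsilon^2$. The left side of the claim equals $P(\mathcal A)\langle e^{-Rf(c)-\log D}\rangle$, and Jensen's inequality concludes the proof. □

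Take $t=0$ and $y=1$, so that $P(\mathcal A)=1$. By (18), $f(C(\mathcal P))\le f(\varepsilon)+\varepsilon^2\le f(\varepsilon+\varepsilon^2)$. Hence

$$C^*\le(1+\varepsilon)\varepsilon.\tag{20}$$

Now let $\mathcal P$ be as in Theorem 3.2(ii); note that $\theta_1,\theta_2\ge19\varepsilon$. Take $y=\theta_1-2\varepsilon$. Lemma 7.1 and (18) give

$$P(Y(t)\le y)\le e^{rt}\,e^{R(f(ry)+\varepsilon^2-f(r\theta_1))}\le e^{rt-R\varepsilon^2}.$$

It follows that $E\int_0^\infty e^{-t}Y\,dt\ge\theta_1-3\varepsilon$. By (19),

$$\bar c(\mathcal P)\le1-\theta_1+4\varepsilon.\tag{21}$$

### 7.2. The unsatisfiable case

Follow the annuity. If it fails, liquidate it and consume $\varepsilon^2$ forever, which is admissible because the net wealth is then at least $2\varepsilon$. The failure probability is at most $e^{-R/\varepsilon}$, and $f(1)-f(\varepsilon^2)\le1/\varepsilon$. So the right side of (18) is at most

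$$2e^{-Rf(1-11\varepsilon)}\le e^{-Rf(1-12\varepsilon)}.$$

Hence $C^*\ge1-12\varepsilon$. Together with (20), this proves Theorem 3.2(i).

Finally, let $\mathcal P$ be as in (ii). Then $C(\mathcal P)\ge\theta_2-12\varepsilon$, and (18) gives

$$\int_0^\infty e^{-t}P\big(c(t)\le\theta_2-13\varepsilon\big)\,dt\le\frac{e^{-R\varepsilon}}r\le\varepsilon.$$

Therefore $\bar c(\mathcal P)\ge\theta_2-14\varepsilon$. Since $\theta_1+\theta_2\ge1+19\varepsilon$, this exceeds the bound (21) by at least $\varepsilon$. An estimate of $\bar c(\mathcal P)$ within $\varepsilon/3$ thus decides $F$, which proves Theorem 3.2(ii). □
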